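\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Rl}{\mathbb{R}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Ind}{\mathbb{I}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\Tp}{\mathsf{T}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rh}{\varrho}
\newcommand{\hth}{\hat\theta}
\newcommand{\fc}{\bar f}
\newcommand{\asvar}{\sigma_{\rm as}^{2}}
\newcommand{\Sas}{S_{\rm as}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cov}{Cov}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem*{lemA}{Lemma A}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\title{Between the ergodic average and the perfect sampler:\\
optimal weighting of regeneration tours}
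\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Markov chain satisfying the Doeblin condition with constant $\beta$ splits into i.i.d.\ tours, each of which ends with an exact draw from the stationary distribution. A stationary mean can be estimated by averaging all the states or only the last state of each tour, and neither choice is always better. We ask how the states of a tour should be weighted, and give two sharp answers. If bounds on the stationary and asymptotic variances are given, an explicit mixture of the two estimators is asymptotically minimax among all sequential procedures. We compute the minimax risk and show that observing the regeneration times lowers it by a factor of up to $(1+\sqrt{1-\beta})^2$. If one set of weights has to serve all functions, we determine exactly which guarantees relative to the two estimators can hold together. The least possible loss against the better of the two is the squared Mahler measure of $1+\sqrt{1-\beta}\,x+y$, which increases to $1.9081\ldots$ as $\beta\to0$. All the upper bounds are nonasymptotic.
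\end{abstract}

\section{Introduction}\label{sec_intro}

Let $P$ be a Markov kernel on a Polish space $\X$ with stationary distribution $\pi$, and let $f\in L^2(\pi)$. We wish to estimate $\theta:=\pi f$ from a simulated trajectory $(X_i)_{i\ge0}$. Throughout the paper $P$ satisfies the Doeblin condition
\begin{equation}\label{eq_doeblin}
P(x,\cdot)\ge\beta\nu(\cdot)\qquad\text{for all }x\in\X,
\end{equation}
where $0<\beta<1$ and $\nu$ is a probability measure. Regeneration times $0=T_0<T_1<\cdots$ then cut the trajectory into i.i.d.\ tours of mean length $1/\beta$ \cite{AN,Num}.

{\L}atuszy\'nski, Miasojedow and Niemiro \cite{LMN} compare several ways of turning tours into an estimate. Two of them lie at opposite extremes:
\[
\hth^{\rm reg}_r:=\frac1{T_r}\sum_{i=0}^{T_r-1}f(X_i),\qquad
\hth^{\rm perf}_r:=\frac1r\sum_{k=1}^{r}f(X_{T_k-1}).
\]
The first is the ergodic average. The second keeps only the last state of each tour, which has law $\pi$ exactly \cite{AGT,HR}. For a large expected effort $n=r/\beta$, their errors are approximately normal with variances
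\[
\frac{\asvar}{n}\qquad\text{and}\qquad\frac{\sigma^2}{\beta n},
\]
where $\asvar$ is the asymptotic and $\sigma^2$ the stationary variance of $f$. The first can be far smaller than the second. It can also be almost four times larger, so that discarding most of the trajectory is an improvement.

This raises the question of how the states of a tour \emph{should} be weighted. We give weight $h_j$ to the state which lies $j$ steps before the end of its tour. Constant weights give the ergodic average, and a unit mass at $j=0$ gives the perfect sampler. We show that this family contains the solutions of two optimization problems, each posed over a much larger class of estimators.

In the first problem we know, as in \cite{LMN}, upper bounds $\sigma^2\le S$ and $\asvar\le\Sas$. For $S\le\Sas\le(2/\beta-1)S$, the minimax mean square error (MSE) over all sequential procedures of expected length $n$ is asymptotic to $v^*/n$, where
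\[
v^*=\Sas-\frac{\beta(\Sas-S)^2}{4(1-\beta)S}.
\]
For smaller $\Sas$ the ergodic average is minimax, and for larger $\Sas$ the perfect sampler is. If the regeneration times are hidden, nothing improves on the worst case of the ergodic average. Thus regeneration times, which are usually recorded to assess the error of an estimate, also reduce the best attainable error. When only $\sigma^2$ is bounded, they reduce the minimax MSE by exactly the factor $(1+\sqrt{1-\beta})^2$.

In the second problem the weights must not depend on $f$, so that the output is one weighted sample approximating $\pi$. We prove that the guarantee
\[
{\rm MSE}\le\frac{1+o(1)}{n}\,\min\Big\{a\,\asvar,\ b\,\frac{\sigma^2}{\beta}\Big\}
\]
can be achieved, uniformly over chains and functions, if and only if
\begin{equation}\label{eq_Lambda}
\Lambda(a,b):=\int\log\min\big\{a\,|1+\sqrt{1-\beta}\,z|^2,\ b\big\}\,\ell(\mathrm{d}z)\ \ge\ 0,
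\end{equation}
where $\ell$ is the uniform distribution on the unit circle. The condition is necessary even if the weights may depend on the whole trajectory and on $P$. In particular, no weighting is as good as both classical estimators. The best common value $a=b$ is the squared Mahler measure mentioned in the abstract.

The two extreme estimators are old. They correspond to the von Neumann--Ulam and Wasow estimators for linear systems \cite{FL,Was}, to the absorption and collision estimators of particle transport \cite{SG}, and to the end-point and complete-path estimators of PageRank \cite{ALNO}. Combining such estimators linearly is a standard device, and we do not claim it as new.

Earlier optimality results are of two kinds. The ergodic average is asymptotically efficient when the kernel is completely unknown and only the states are seen \cite{Pen,GW}, and it satisfies nonasymptotic bounds with leading constant $\asvar$ \cite{LMN13,Pau}. When regenerations are seen, minimax rates are known up to constant factors. Metelli, Mutti and Restelli \cite{MMR} study the equivalent problem of estimating a discounted mean, and Banerjee and Alquier \cite{BA} obtain the order $\sqrt{m/n}$ for regenerative processes with mean tour length $m$. To our knowledge, the exact minimax risk and the criterion \eqref{eq_Lambda} are new. Our tools are the sequential stopping argument of \cite{LMN}, the van Trees inequality \cite{GL} and the outer functions of Szeg\H{o}'s prediction theory \cite{GS}.

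Section \ref{sec_reg} fixes notation. Section \ref{sec_general} gives a variance formula and an MSE bound for general weights. The minimax problem is solved in Section \ref{sec_minimax}, and Section \ref{sec_conf} finds the corresponding cost of a confidence interval. Weights independent of $f$ are treated in Section \ref{sec_univ}, which also gives a simple rule for reversible chains. The Appendix collects the facts from sequential analysis that we use.

\section{Regenerative Simulation of Doeblin Chains}\label{sec_reg}

Put $q:=1-\beta$ and $\rh:=\sqrt q$, and define the residual kernel $Q$ by $P=\beta\nu+qQ$. Let $\Gamma_0,\Gamma_1,\ldots$ be i.i.d.\ Bernoulli variables with mean $\beta$. We draw $X_0$ from $\nu$. We then draw $X_i$ from $\nu$ if $\Gamma_{i-1}=1$, and from $Q(X_{i-1},\cdot)$ otherwise. In practice the $\Gamma_i$ are often imputed after simulating from $P$, see \cite{MTY}. Set
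\[
T_0:=0,\qquad T_k:=\min\{i>T_{k-1}:\Gamma_{i-1}=1\},\qquad \tau_k:=T_k-T_{k-1}.
\]
A tour is thus a $Q$-chain started from $\nu$ and stopped at an independent geometric time. Decomposing at the last regeneration gives
\begin{equation}\label{eq_mixture}
P^j=q^jQ^j+\sum_{k<j}\beta q^k\nu Q^k,\qquad \pi=\sum_{k\ge0}\beta q^k\nu Q^k .
\end{equation}
Write $\fc:=f-\theta$. The finite sum in \eqref{eq_mixture} does not depend on the starting point, so
\begin{equation}\label{eq_gamma}
\gamma_j:=\cov_\pi\big(f(X_0),f(X_j)\big)=q^j\,\pi(\fc\,Q^j\fc).
\end{equation}
As usual, $\sigma^2:=\gamma_0$ and $\asvar:=\gamma_0+2\sum_{j\ge1}\gamma_j$.

A \emph{procedure} observes $X_0,(\Gamma_0,X_1),(\Gamma_1,X_2),\ldots$, stops after $N$ transitions and returns an estimate $\hth$. Here $N$ is a stopping time, and independent randomization is allowed. The \emph{cost} of the procedure is $\Ex N$. For every measurable $u\ge0$,
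\begin{equation}\label{eq_occupation}
\Ex\sum_{i=0}^{N}u(X_i)\le(\Ex N+1/\beta)\,\pi u .
\end{equation}
To see this, let $R:=\min\{r:T_r>N\}$. This is a stopping time for the sequence of tours, and $\Ex T_R=\Ex N+1/\beta$. By \eqref{eq_mixture} the sum of $u$ over one tour has mean $\pi u/\beta$. Wald's first identity therefore gives $\Ex\sum_{i<T_R}u(X_i)=\Ex R\;\pi u/\beta=\Ex T_R\;\pi u$.

\section{General results for weighted estimators}\label{sec_general}

Call a real sequence $h=(h_j)_{j\ge0}$ \emph{admissible} if $\sum_j|h_j|\rh^j<\infty$ and $\sum_jh_jq^j=1$. For such a sequence define
\[
W_k(g):=\sum_{j=0}^{\tau_k-1}h_j\,g(X_{T_k-1-j}),\qquad H(z):=\sum_{j\ge0}h_j\rh^jz^j .
\]
The normalization says that $H(\rh)=1$. As in the regenerative-sequential scheme of \cite{LMN}, we stop when the denominator of the estimator passes a fixed level:
\[
R(n):=\min\Big\{r:\sum_{k=1}^rW_k(1)>\beta n\Big\},\qquad
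\hth^{\,h}_n:=\frac{\sum_{k=1}^{R(n)}W_k(f)}{\sum_{k=1}^{R(n)}W_k(1)} .
\]
The choice $h_j\equiv\beta$ gives the estimator of \cite{LMN}, and $h_j=\Ind(j=0)$ gives the perfect sampler. The performance of $\hth^{\,h}_n$ is governed by
\[
v(h):=\frac{\Ex W_1(\fc)^2}{\beta}\qquad\text{and}\qquad C(h):=\frac{\Ex W_1(1)^2}{\beta}.
\]
We express both through the Poisson kernel
\[
p(z):=\sum_{j\in\mathbb Z}\rh^{|j|}z^j=\frac{\beta}{|1-\rh z|^2},\qquad |z|=1 .
\]
Its minimum and maximum are $A_-:=(1-\rh)/(1+\rh)$ and $A_+:=(1+\rh)/(1-\rh)=(1+\rh)^2/\beta$.

\begin{thm}\label{thm_general}
Assume \eqref{eq_doeblin} and let $f\in L^2(\pi)$. There is a finite measure $\mu$ on the unit circle with $\sigma^2=\int\mathrm{d}\mu$ and $\asvar=\int p\dd\mu$, such that for every admissible $h$,
\[
(i)\quad \Ex W_1(f)=\theta,\qquad \Ex W_1(1)=1,\qquad
v(h)=\frac1\beta\int|H|^2\dd\mu,\qquad C(h)=\frac1\beta\int|H|^2p\dd\ell ,
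\]
\[
(ii)\quad \Ex(\hth^{\,h}_n-\theta)^2\le\frac{v(h)}{n}\Big(1+\frac{C(h)}n\Big),\qquad \Ex T_{R(n)}\le n+C(h).
\]
\end{thm}

\begin{cor}\label{cor_mix}
For $\kappa\in\Rl$ let $h^\kappa_j:=(1-\kappa)\beta+\kappa\Ind(j=0)$. Then
\begin{equation}\label{eq_mix}
v(h^\kappa)=(1-\kappa)\asvar+\Big(\kappa+\frac q\beta\kappa^2\Big)\sigma^2,\qquad
C(h^\kappa)=\frac{1+q(1-\kappa)^2}{\beta}.
\end{equation}
If $\sigma^2>0$ and $A:=\asvar/\sigma^2$, the best choice is $\kappa=\beta(A-1)/(2q)$, for which
\begin{equation}\label{eq_parabola}
v(h^\kappa)=\sigma^2\Big(A-\frac{\beta(A-1)^2}{4q}\Big)=\frac{\beta\sigma^2}{4q}(A-A_-)(A_+-A).
\end{equation}
\end{cor}

\begin{rem}
The value \eqref{eq_parabola} is strictly less than $\asvar$ unless $A=1$. It is strictly less than $\sigma^2/\beta$ unless $A=2/\beta-1$, which is the ratio in the two-state example of \cite{LMN}. Theorem \ref{thm_general} also recovers the bound $\asvar\le A_+\sigma^2$ used in that paper. When this bound is nearly attained, the ergodic average is at its worst, yet \eqref{eq_parabola} is nearly zero. On the other hand, the relative gain over the ergodic average is small when $1\le A\ll1/\beta$.
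\end{rem}

\begin{proof}[Proof of Theorem \ref{thm_general}]
Read the first tour backwards and rescale it. For $g\in L^2(\pi)$ put
\[
Z_j:=\rh^{-j}g(X_{\tau_1-1-j})\Ind(\tau_1>j),\qquad j\ge0 .
\]
Summing over the values of $\tau_1$ and using \eqref{eq_mixture}, we get $\Ex Z_j=\rh^j\pi g$ and
\begin{equation}\label{eq_stationary}
\Ex Z_iZ_{i+j}=\rh^{-2i-j}\sum_{k\ge0}\beta q^{k+i+j}\,\nu Q^k(g\,Q^jg)=\rh^j\,\pi(g\,Q^jg).
\end{equation}
The case $j=0$ shows that $\Ex Z_i^2=\pi g^2$, which ensures integrability for the other $j$.

The right hand side of \eqref{eq_stationary} does not depend on $i$. By Herglotz's theorem it equals $\int z^j\dd\mu_g$ for a finite measure $\mu_g$ invariant under conjugation. The series $W_1(g)=\sum_jh_j\rh^jZ_j$ converges absolutely in $L^2$. Hence $\Ex W_1(g)=\pi g$ and $\Ex W_1(g)^2=\int|H|^2\dd\mu_g$.

For $g=1$ the moments \eqref{eq_stationary} are $\rh^j$, so $\mu_1=p\,\ell$. For $g=\fc$ they are $\rh^{-j}\gamma_j$, by \eqref{eq_gamma}. Thus $\mu:=\mu_{\fc}$ has mass $\sigma^2$, and $\int p\dd\mu=\sum_{j\in\mathbb Z}\gamma_{|j|}=\asvar$. This proves (i).

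For (ii) we follow \cite{LMN}. Wald's first identity and Lorden's inequality (see the Appendix) give $\Ex R(n)\le\beta n+\Ex W_1(1)^2$. Therefore $\Ex T_{R(n)}=\Ex R(n)/\beta\le n+C(h)$. The denominator of $\hth^{\,h}_n$ exceeds $\beta n$, so Wald's second identity gives
\[
\Ex(\hth^{\,h}_n-\theta)^2\le\frac{1}{(\beta n)^2}\,\Ex\Big(\sum_{k=1}^{R(n)}W_k(\fc)\Big)^2
=\frac{\beta v(h)\,\Ex R(n)}{(\beta n)^2}\le\frac{v(h)\,(n+C(h))}{n^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor_mix}]
Here $H(z)=(1-\kappa)\beta/(1-\rh z)+\kappa$. On the circle we have $2\,{\rm Re}\,(1-\rh z)^{-1}=1+p$, so
\[
|H|^2/\beta=(1-\kappa)^2p+\kappa(1-\kappa)(1+p)+\kappa^2/\beta=(1-\kappa)p+\kappa+q\kappa^2/\beta .
\]
Integration against $\mu$ gives $v(h^\kappa)$. The variable $W_1(1)=(1-\kappa)\beta\tau_1+\kappa$ has mean $1$ and variance $q(1-\kappa)^2$, which gives $C(h^\kappa)$. Minimizing the quadratic in $\kappa$ yields \eqref{eq_parabola}, because $A_-A_+=1$ and $A_-+A_+=2+4q/\beta$.
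\end{proof}

\section{Minimax results}\label{sec_minimax}

Fix $\beta$ and positive numbers $S$ and $\Sas$. Let $\Cl$ be the class of all problems $(\X,\nu,Q,f)$ with $\sigma^2\le S$ and $\asvar\le\Sas$. A procedure may know $\X$, $f$, $\beta$, $S$ and $\Sas$, but it learns about $\nu$ and $Q$ only from the simulation. Let
\[
\Risk_n:=\inf\,\sup_{\Cl}\,\Ex(\hth-\theta)^2,
\]
where the infimum is over procedures whose cost is at most $n$ on every problem in $\Cl$. Define $\Risk_n^{\rm hid}$ in the same way for procedures which see the states $X_i$ but not the indicators $\Gamma_i$. Finally, put
\begin{equation}\label{eq_vstar}
v^*:=\min_{0\le\kappa\le1}\Big\{(1-\kappa)\Sas+\Big(\kappa+\frac q\beta\kappa^2\Big)S\Big\}
=\begin{cases}
\Sas, & \Sas/S\le1,\\[2pt]
\Sas-\dfrac{\beta(\Sas-S)^2}{4qS}, & 1\le\Sas/S\le\frac2\beta-1,\\[8pt]
S/\beta, & \Sas/S\ge\frac2\beta-1.
\end{cases}
\end{equation}
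We write $h^*$ for the weights $h^\kappa$ with the minimizing $\kappa$.

\begin{thm}\label{thm_minimax}
We have
\[
(i)\quad\lim_{n\to\infty}n\Risk_n=v^*,\qquad\qquad
(ii)\quad\lim_{n\to\infty}n\Risk_n^{\rm hid}=\min\{\Sas,\,A_+S\}.
\]
The first limit is attained with the weights $h^*$, and the second by the fixed length ergodic average. The lower bound in (i) holds already for reversible chains on two states.
\end{thm}

\begin{cor}
Suppose that only $\sigma^2\le S$ is assumed. Then the perfect sampler is asymptotically minimax, and $\Risk^{\rm hid}_n/\Risk_n\to(1+\sqrt{1-\beta})^2$.
\end{cor}

The corollary is the case $\Sas=A_+S$, in which the constraint on $\asvar$ is void.

\subsection{Observed regeneration times}\label{sec_observed}

\begin{proof}[Proof of Theorem \ref{thm_minimax} (i)]
For $\kappa\in[0,1]$ the coefficients in \eqref{eq_mix} are nonnegative. Hence $v(h^*)\le v^*$ on $\Cl$, and $C(h^*)\le2/\beta$. Theorem \ref{thm_general}, with $n-2/\beta$ in place of $n$, gives
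\[
\Risk_n\le\frac{v^*n}{(n-2/\beta)^2}\qquad\text{for }n>2/\beta .
\]

For the lower bound we may assume that $A:=\Sas/S$ lies in $[1,2/\beta-1]$. Otherwise we decrease $S$ or $\Sas$ until it does, which shrinks $\Cl$ and leaves $v^*$ unchanged. Put
\[
t:=\frac{A-1}{A+1}\in[0,q],\qquad \phi:=\frac tq,\qquad K:=1-q\phi^2 .
\]
Since $K=(1-t^2)-\beta t^2/q$ and $t/(1-t)=(A-1)/2$, we have $v^*=SK/(1-t)^2$.

Take $\X=\{-1,1\}$ and $f(x)=\sqrt S\,x$. For $|\eta|\le\delta<1/2$ define
\begin{equation}\label{eq_twostate}
\nu_\eta(y):=\tfrac12(1+\eta y),\qquad
Q_\eta(x,y):=\tfrac12(1+\phi xy)\big(1+\eta(y-\phi x)\big).
\end{equation}
These are probability distributions in $y$, with means $\eta$ and $\phi x+\eta(1-\phi^2)$. The kernel $P_\eta=\beta\nu_\eta+qQ_\eta$ is reversible, like every kernel on two states, and $P_\eta f=tf+\sqrt S K\eta$. It follows that
\begin{equation}\label{eq_slope}
\theta(\eta)=d\,\eta,\qquad\text{where}\quad d:=\frac{\sqrt S K}{1-t}=\sqrt{v^*K}.
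\end{equation}
It also follows that $P_\eta\fc=t\fc$, so $\asvar=A\sigma^2$. Since $\sigma^2\le S$, all these problems belong to $\Cl$.

The likelihood ratio of the observations with respect to $\eta=0$ is $\prod_i(1+\eta D_i)$, where
\[
D_0:=X_0,\qquad D_i:=X_i-\phi(1-\Gamma_{i-1})X_{i-1}\quad(i\ge1).
\]
We have $|D_i|\le2$. Under $\eta=0$, and for $i\ge1$, the conditional mean of $D_i^2$ given the earlier observations is $\beta+q(1-\phi^2)=K$. Lemma A of the Appendix now gives
\[
\Risk_n\ge\frac{v^*K}{(1+Kn)/(1-2\delta)+10/\delta^2}.
\]
Multiply by $n$, let $n\to\infty$, and then let $\delta\to0$.
\end{proof}

\begin{rem}
The limit in (i) does not change if the procedure may call $\nu$ and $Q(x,\cdot)$ in any order and at any states $x$, paying one unit per call. Keep $t$, $\phi$ and $K$ as above, and take $\X=\Rl$ and $f(x)=cx$ with $c>0$. Let $\nu_\eta$ and $Q_\eta(x,\cdot)$ be the laws of $\xi$ and $\phi x+\xi$, where $\xi=\pm1$ has mean $\eta$. Then $\theta(\eta)=c\eta/(1-t)$ and $\asvar=A\sigma^2$. The variance $\sigma^2$ is continuous in $\eta$ and equals $c^2/K$ at $\eta=0$. Hence the problem lies in $\Cl$ if $c^2<SK$ and $\eta$ is small. Each call reveals one copy of $\xi$ and nothing more. Lemma A, with these copies as the $D_i$, bounds $\liminf n\Risk_n$ from below by $c^2/(1-t)^2$. This tends to $v^*$ as $c^2\uparrow SK$.
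\end{rem}

\subsection{Hidden regeneration times}

\begin{proof}[Proof of Theorem \ref{thm_minimax} (ii)]
Since $q\pi Q\le\pi$, the operator $qQ$ has norm at most $\rh$ on $L^2(\pi)$. Thus $g:=\sum_{j\ge0}q^jQ^j\fc$ has norm at most $\sigma/(1-\rh)$. By \eqref{eq_mixture} we have $\nu g=0$, and so $g-Pg=\fc$. Put
\[
u:=Pg^2-(Pg)^2,\qquad D_i:=g(X_i)-Pg(X_{i-1}).
\]
Then $\pi u=2\pi(\fc g)-\sigma^2=\asvar$ by \eqref{eq_gamma}, and
\[
\sum_{i<n}\fc(X_i)=g(X_0)-g(X_n)+\sum_{i=1}^nD_i .
\]
The $D_i$ are martingale differences with conditional variances $u(X_{i-1})$, and the law of every $X_i$ is at most $\pi/\beta$. By \eqref{eq_occupation}, the $L^2$ norm of the left hand side is at most
\[
\sqrt{(n+1/\beta)\,\asvar}+\frac{2\sigma}{(1-\rh)\sqrt\beta}.
\]
As $\asvar\le\min\{\Sas,A_+S\}$ on $\Cl$, this proves the upper bound.

For the lower bound we apply the efficiency argument of \cite{Pen,GW} to a nearly extremal chain. Fix $\beta'\in(\beta,1)$ and an integer $L\ge1$, and put $\rh':=\sqrt{1-\beta'}$. Let $\X=\{-1,1\}\times\{0,\ldots,L\}$, and let $\nu$ be uniform on $\{-1,1\}\times\{0\}$. From $(s,k)$ the chain jumps to $\nu$ with probability $\beta'$, and otherwise moves to $(s,\min\{k+1,L\})$. For $f(s,k)=cs(\rh')^{-k}\Ind(k<L)$, formula \eqref{eq_gamma} with $\beta'$ in place of $\beta$ gives
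\[
\gamma_j=c^2\beta'(\rh')^j\max\{L-j,0\}.
\]
Thus $\asvar/\sigma^2\to A_+$ as $L\to\infty$ and $\beta'\to\beta$. We can therefore choose $L$, $\beta'$ and $c$ so that $\sigma^2<S$ and $\asvar<\Sas$, with $\asvar$ arbitrarily close to $\min\{\Sas,A_+S\}$.

With $g$, $u$ and $D_i$ defined for this chain, let
\[
P_\eta(x,y):=P(x,y)\big(1+\eta(g(y)-Pg(x))\big).
\]
If $\delta$ is small and $|\eta|\le\delta$, then $P_\eta\ge\beta\nu$, the stationary distribution $\pi_\eta$ is smooth in $\eta$, and the problem lies in $\Cl$. Moreover,
\[
\theta(\eta)-\theta(0)=\pi_\eta(g-Pg)=\pi_\eta(P_\eta g-Pg)=\eta\,\pi_\eta u ,
\]
so $\theta'(0)=\asvar$. The likelihood ratio of the \emph{states} is $\prod_{i\ge1}(1+\eta D_i)$. By \eqref{eq_occupation}, Lemma A applies with $I=(n+1/\beta)\sup_{|\eta|\le\delta}\pi_\eta u$ and $d=\inf_{|\eta|\le\delta}\theta'(\eta)$. Letting $n\to\infty$ and then $\delta\to0$ gives $\liminf n\Risk_n^{\rm hid}\ge\asvar$.
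\end{proof}

\section{Confidence intervals}\label{sec_conf}

Given $\eps>0$ and $0<\alpha<1/2$, let $n(\eps,\alpha)$ be the infimum of the worst-case cost over procedures that satisfy
\begin{equation}\label{eq_conf}
\Pb(|\hth-\theta|>\eps)\le\alpha\qquad\text{for every problem in }\Cl .
\end{equation}
For small $\eps$, the median trick in \cite{LMN} achieves \eqref{eq_conf} at a cost of about $19.34\min\{\Sas,S/\beta\}\,\eps^{-2}\log(2\alpha)^{-1}$. The next result shows that the optimal cost is asymptotic to $2v^*\eps^{-2}\log\alpha^{-1}$, as first $\eps$ and then $\alpha$ tend to zero.

\begin{thm}\label{thm_conf}
With $v^*$ as in \eqref{eq_vstar},
\[
(i)\quad n(\eps,\alpha)\le2\Big(\frac{\sqrt{v^*}}{\eps}+\sqrt{\frac2\beta}\,\Big)^2\log\frac2\alpha+\frac1\beta,
\]
\[
(ii)\quad \liminf_{\eps\to0}\,\eps^2n(\eps,\alpha)\ge v^*\Big(\sqrt{1+2\log(2\alpha)^{-1}}-1\Big)^2 .
\]
\end{thm}

\begin{proof}
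For (i) we apply Catoni's method \cite{Cat} to the tour sums with weights $h^*$. Let $\psi$ be the odd function equal to $\log(1+x+x^2/2)$ for $x\ge0$. It is an increasing bijection of $\Rl$, and $e^{\psi(x)}\le1+x+x^2/2$ for all real $x$. Put $B:=(\sqrt{\beta v^*}+\sqrt2\,\eps)^2$. Since $W_k(1)>0$, the function
\[
s\mapsto\sum_{k=1}^r\psi\Big(\frac\eps B\big(W_k(f)-sW_k(1)\big)\Big)
\]
is strictly decreasing and has a unique zero $\hth$. If $\hth>\theta+\eps$, the function is positive at $s=\theta+\eps$. The variable $W_k(\fc)-\eps W_k(1)$ has mean $-\eps$ and second moment at most $B$. The exponential Markov inequality therefore gives
\[
\Pb(\hth>\theta+\eps)\le\Big(1-\frac{\eps^2}{2B}\Big)^r\le\exp\Big(-\frac{r\eps^2}{2B}\Big).
\]
The other tail is bounded in the same way. Take $r=\lceil2B\eps^{-2}\log(2/\alpha)\rceil$, and note that the cost is $r/\beta$.

For (ii) we use Hoeffding's three-point argument \cite{Hoe} on the family \eqref{eq_twostate}, with the reduction and notation of Subsection \ref{sec_observed}. Consider a procedure satisfying \eqref{eq_conf}. We may assume that $\Ex_0N<\infty$. Choose $\eta=\eps(1+\eps)/d$, with $\eps$ so small that $\eta<1/2$. Then $\theta(\eta)>\eps$ and $\theta(-\eta)<-\eps$, so
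\[
2\alpha\ge\Pb_\eta(\hth\le0)+\Pb_{-\eta}(\hth>0)\ge\Ex_0\min_{\pm}\prod_{i=0}^N(1\pm\eta D_i).
\]
For $|x|\le2\eta$ we have $\log(1+x)\ge x-x^2/(2-4\eta)$. Put
\[
y:=\eta^2\,\Ex_0\Big(\sum_{i\le N}D_i\Big)^2=\eta^2\,\Ex_0\sum_{i\le N}D_i^2=\eta^2(1+K\,\Ex_0N).
\]
Jensen's inequality gives $\log(2\alpha)^{-1}\le\sqrt y+y/(2-4\eta)$, and hence
\[
(\sqrt y+1)^2\ge1+2(1-2\eta)\log(2\alpha)^{-1}.
\]
By \eqref{eq_slope}, $\eta^2K=\eps^2(1+\eps)^2/v^*$. Letting $\eps\to0$ proves (ii).
\end{proof}

\section{Weights that do not depend on the function}\label{sec_univ}

The weights $h^*$ are tuned to the bounds available for one function $f$. A single run, however, is often used for many functions, which may be chosen afterwards. By a \emph{weighting scheme} we mean a stopping time $N$ together with real random variables $w_0,\ldots,w_N$. It estimates $\pi f$ by
\[
\hth(f):=\sum_{i=0}^Nw_if(X_i).
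\]
The scheme may depend on the kernel, on the trajectory and on the regeneration times, but not on $f$. The weights need not be positive or sum to one. Each $\hth^{\,h}_n$ is such a scheme.

\subsection{General Doeblin chains}

Recall the integral $\Lambda(a,b)$ from \eqref{eq_Lambda}.

\begin{thm}\label{thm_univ}
Let $a,b>0$.

(i) If $\Lambda(a,b)\ge0$, there are admissible weights $h$, depending only on $\beta$, $a$ and $b$, such that for every chain satisfying \eqref{eq_doeblin}, every $f\in L^2(\pi)$ and every $n$,
\[
\Ex(\hth^{\,h}_n-\theta)^2\le\frac1n\min\Big\{a\,\asvar,\ b\,\frac{\sigma^2}\beta\Big\}\Big(1+\frac b{\beta n}\Big),
\qquad \Ex T_{R(n)}\le n+\frac b\beta .
\]

(ii) If $\Lambda(a,b)<0$, there is a chain satisfying \eqref{eq_doeblin} such that, for all large $n$, no weighting scheme with $\Ex N\le n$ satisfies
\begin{equation}\label{eq_guarantee}
\Ex(\hth(f)-\pi f)^2\le\frac1n\min\Big\{a\,\asvar,\ b\,\frac{\sigma^2}\beta\Big\}\qquad\text{for all bounded }f .
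\end{equation}
\end{thm}

Since $\Lambda(ca,cb)=\Lambda(a,b)+\log c$, part (ii) remains true if the right hand side of \eqref{eq_guarantee} is multiplied by $1+o(1)$. The two parts are thus complementary.

The Mahler measure of a polynomial $F(x,y)$ is $M(F):=\exp\iint\log|F(x,y)|\,\ell(\mathrm dx)\ell(\mathrm dy)$.

\begin{cor}\label{cor_mahler}
The smallest $c$ with $\Lambda(c,c)\ge0$ is
\[
c(\beta)=M\big(1+\sqrt{1-\beta}\,x+y\big)^2 .
\]
It exceeds $1$ for every $\beta$, and it increases to $M(1+x+y)^2=1.9081\ldots$ as $\beta\downarrow0$.
\end{cor}

\begin{rem}
The two classical estimators are the endpoints of the trade-off. Since $\int\log|1+\rh z|\dd\ell=0$, we have $\Lambda(1,b)\ge0$ exactly when $b\ge(1+\rh)^2$. So a weighting that is never worse than the ergodic average cannot improve its worst case. Likewise $\Lambda(a,1)\ge0$ exactly when $a\ge(1-\rh)^{-2}$, which is the guarantee of the perfect sampler.
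\end{rem}

We use the following classical construction \cite{GS}. Let $s$ be a positive Lipschitz function on the circle with $s(\bar z)=s(z)$. The Fourier coefficients $c_j$ of $\log s$ are real, and they are absolutely summable by Bernstein's theorem. The \emph{outer function}
\[
O_s(z):=\exp\Big(\frac{c_0}2+\sum_{j\ge1}c_jz^j\Big)
\]
therefore has real, absolutely summable Taylor coefficients. Directly from the definition,
\begin{equation}\label{eq_outer}
|O_s|^2=s\ \text{ on the circle},\qquad O_s(\rh)^2=\exp\int p\log s\dd\ell .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm_univ}]
Put $\Phi:=\min\{a\beta p,\,b\}$. The substitution $z=(\zeta+\rh)/(1+\rh\zeta)$ carries $\ell(\mathrm d\zeta)$ to $p(z)\ell(\mathrm dz)$, and it gives $\beta p(z)=|1+\rh\zeta|^2$. Hence
\begin{equation}\label{eq_logs}
\int p\log\Phi\dd\ell=\Lambda(a,b),\qquad\int p\log(\beta p)\dd\ell=0 .
\end{equation}

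For (i), take $H:=O_\Phi/O_\Phi(\rh)$. This defines admissible weights. By \eqref{eq_outer} and \eqref{eq_logs},
\[
|H|^2=e^{-\Lambda(a,b)}\Phi\le\Phi .
\]
Theorem \ref{thm_general} then gives $v(h)\le a\asvar$, $v(h)\le b\sigma^2/\beta$ and $C(h)\le b/\beta$, and the claim follows.

For (ii), let $\X=\{-1,1\}^{\mathbb N}\times\{0,1,2,\ldots\}$. A state $(e,k)$ consists of a label $e=(e_1,e_2,\ldots)$ and an age $k$. Under $\nu$ the age is $0$ and the label is a sequence of independent fair signs. The kernel $Q$ keeps the label and adds one to the age. Suppose that schemes satisfying \eqref{eq_guarantee} exist for arbitrarily large $n$. We show in three steps that $\Lambda(a,b)\ge0$.

Fix an integer $L\ge1$. For $x=(x_0,\ldots,x_{L-1})\in\Rl^L$ write $\hat x(z):=\sum_kx_kz^k$, and set $x_k:=0$ for $k\ge L$. For a bounded function $s\ge0$ with $s(\bar z)=s(z)$, let $\Tp(s)$ be the $L\times L$ Toeplitz matrix with entries $\int z^{i-j}s\dd\ell$. Thus $x^\top\Tp(s)x=\int|\hat x|^2s\dd\ell\ge0$. We write $\preceq$ for the positive semidefinite order.

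\emph{Step 1: an upper bound on the weights.}
Given $x$, consider the bounded functions
\[
f_0(e,k):=\rh^{-k}x_k,\qquad f_l(e,k):=e_l\,f_0(e,k)\quad(l\ge1).
\]
We have $\pi f_0=\beta\hat x(\rh)$, and $\pi f_l=0$ for $l\ge1$. For $g=f_l$ the moments \eqref{eq_stationary} equal $\beta\sum_kx_kx_{k+j}$. Hence, for $l\ge1$, the measure $\mu$ of $f_l$ is $\beta|\hat x|^2\ell$, so that
\[
\asvar=x^\top\Tp(\beta p)x,\qquad \sigma^2/\beta=x^\top x .
\]
Let $Y_m(x)$ be the sum of $w_if_0(X_i)$ over those $i\le N$ which belong to the $m$th tour, and let $e^{(m)}$ be the label of that tour. The $Y_m(x)$ are linear in $x$, only finitely many of them are nonzero, and
\[
\hth(f_0)=\sum_mY_m(x),\qquad\hth(f_l)=\sum_me^{(m)}_lY_m(x).
\]
By the strong law, almost surely $r^{-1}\sum_{l=1}^re_l^{(m)}e_l^{(m')}\to0$ for all pairs $m\ne m'$. Hence $r^{-1}\sum_{l=1}^r\hth(f_l)^2\to\sum_mY_m(x)^2$ almost surely, however the weights depend on the labels. Apply \eqref{eq_guarantee} to each $f_l$ and use Fatou's lemma. This shows that the formula
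\[
x^\top\Psi_nx:=n\,\Ex\sum_mY_m(x)^2
\]
defines a symmetric matrix satisfying
\begin{equation}\label{eq_upper}
0\preceq\Psi_n\preceq\Tp(a\beta p),\qquad\Psi_n\preceq\Tp(b).
\end{equation}
Along a subsequence $\Psi_n$ converges to a matrix $\Psi$, which also satisfies \eqref{eq_upper}.

\emph{Step 2: a lower bound on the weights.}
Suppose that $x_i=0$ for all $i<k$. Then $Y_m(x)=0$ unless the $m$th tour reaches age $k$ by time $N$. By \eqref{eq_occupation}, the expected number of such tours is at most $(n+1/\beta)\beta q^k$. The Cauchy--Schwarz inequality gives
\[
\big(\Ex\,\hth(f_0)\big)^2\le\frac{x^\top\Psi_nx}{n}\,(n+1/\beta)\,\beta q^k .
\]
By \eqref{eq_guarantee}, $\Ex\,\hth(f_0)\to\beta\hat x(\rh)$ as $n\to\infty$. Therefore
\begin{equation}\label{eq_lower}
x^\top\Psi x\ge\beta q^{-k}\,\hat x(\rh)^2\qquad\text{whenever }x_i=0\text{ for all }i<k .
\end{equation}

\emph{Step 3: comparing the two bounds.}
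Put $s:=\beta p/\Phi$. We estimate $\tr(\Psi\Tp(s))$ from both sides as $L\to\infty$.

Split $s=s_1+s_2$, where $s_1:=s\,\Ind(a\beta p\le b)$. For bounded symmetric $u$ and $u'$, with Fourier coefficients $u_j$ and $u'_j$, Parseval's identity gives
\[
\tr(\Tp(u)\Tp(u'))=\sum_{|j|<L}(L-|j|)u_ju_j'=L\int uu'\dd\ell+o(L).
\]
Both $\Tp(s_1)$ and $\Tp(s_2)$ are positive semidefinite. So \eqref{eq_upper} yields
\begin{equation}\label{eq_trace_up}
\begin{split}
\tr(\Psi\Tp(s))&\le\tr(\Tp(a\beta p)\Tp(s_1))+\tr(\Tp(b)\Tp(s_2))\\
&=L\int\Phi s\dd\ell+o(L)=\beta L+o(L).
\end{split}
\end{equation}

For the other direction, write $O_s(z)=\sum_iG_iz^i$, with $G_i:=0$ for $i<0$. For $k\in\mathbb Z$ let $x^{(k)}:=(G_{i-k})_{0\le i<L}$. The identity $|O_s|^2=s$ gives
\[
\Tp(s)=\sum_{k\in\mathbb Z}x^{(k)}x^{(k)\top}.
\]
Keep only the terms with $0\le k<L$, and apply \eqref{eq_lower} to each of them:
\begin{equation}\label{eq_trace_low}
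\tr(\Psi\Tp(s))\ge\beta\sum_{k=0}^{L-1}\Big(\sum_{i<L-k}G_i\rh^i\Big)^2=\beta L\,O_s(\rh)^2+o(L).
\end{equation}
By \eqref{eq_outer} and \eqref{eq_logs}, $O_s(\rh)^2=e^{-\Lambda(a,b)}$. Comparing \eqref{eq_trace_up} with \eqref{eq_trace_low} gives $\Lambda(a,b)\ge0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor_mahler}]
We have $\log c(\beta)=-\Lambda(1,1)$. Since $\int\log|1+\rh x|\,\ell(\mathrm dx)=0$, this equals
\[
2\int\log^+|1+\rh x|\,\ell(\mathrm dx),
\]
which is positive. Jensen's formula $\int\log|w+y|\,\ell(\mathrm dy)=\log^+|w|$ identifies it with $2\log M(1+\rh x+y)$. It is continuous in $\rh\in[0,1]$, and nondecreasing because $\log^+|1+z|$ is subharmonic. The limit follows from Smyth's evaluation $\log M(1+x+y)=0.32306\ldots$ \cite{Smy}.
\end{proof}

\subsection{Reversible chains}

Independence Metropolis--Hastings chains and data augmentation chains are reversible and have nonnegative spectrum. For such chains, geometric weights give a smaller constant.

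\begin{prop}\label{prop_rev}
Let $h_j:=2\beta(1+\beta)^{-j-1}$. If $P$ satisfies \eqref{eq_doeblin}, is reversible and has nonnegative spectrum, then for every $f\in L^2(\pi)$,
\[
v(h)\le\frac4{3+\beta}\min\Big\{\asvar,\ \frac{\sigma^2}\beta\Big\}.
\]
No admissible sequence achieves a smaller constant over this class.
\end{prop}

\begin{proof}
The sequence $h$ is admissible. By the spectral theorem, $\gamma_j=\int t^jm(\mathrm dt)$ for a measure $m$ of mass $\sigma^2$. For bounded $f$, formula \eqref{eq_gamma} gives $\gamma_j=O(q^j)$, so $m$ is carried by $[0,q]$. By density the same holds for every $f\in L^2(\pi)$. From \eqref{eq_stationary},
\[
v(h)=\frac1\beta\sum_{i,j\ge0}h_ih_jq^{\min\{i,j\}}\gamma_{|i-j|}
=\frac4{3+\beta}\int\frac{1+\beta+t}{1+\beta-t}\,m(\mathrm dt).
\]
On $[0,q]$ the integrand is at most $(1+t)/(1-t)$, whose integral is $\asvar$. It is also at most $1/\beta$. This proves the bound.

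Now suppose that some admissible sequence, with transform $H$, achieves the constant $c$. Take the chains \eqref{eq_twostate} with $\eta=0$, $S=1$ and $\phi\in\{0,1\}$. Their measures $\mu$ are $\ell$ and $p\,\ell$, and $\min\{\asvar,\sigma^2/\beta\}$ equals $1$ and $1/\beta$ respectively. Hence
\[
\int|H|^2\dd\ell\le c\beta,\qquad\int|H|^2p\dd\ell\le c .
\]
For $\xi:=\rh/(1+\beta)$, a direct calculation on the circle gives
\[
p\,|1-\xi z|^2=\frac\beta{1+\beta}+\frac{2\beta^2}{(1+\beta)^2}\,p .
\]
The Poisson formula gives $\int(1-\xi z)H\,p\dd\ell=(1-\xi\rh)H(\rh)=2\beta/(1+\beta)$. By the Cauchy--Schwarz inequality,
\[
\frac{4\beta^2}{(1+\beta)^2}\le\int|1-\xi z|^2|H|^2p\dd\ell\le c\,\frac{\beta^2(3+\beta)}{(1+\beta)^2},
\]
so $c\ge4/(3+\beta)$.
\end{proof}

\subsection{Remarks on other weights}

The weights of Theorem \ref{thm_univ} are not guaranteed to be nonnegative. A simple positive alternative is $h_j\propto(2-\rh)^{-j}$. For this choice $|H|^2$ is largest at $z=1$ and $|H|^2/(\beta p)$ is largest at $z=-1$, and both maxima equal $(1+\rh/2)^2$. These weights therefore achieve $a=b=(1+\rh/2)^2<9/4$ for all Doeblin chains.

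We do not know the best constant for nonnegative weights. Also, the optimality in Proposition \ref{prop_rev} is only among admissible sequences, whereas that in Theorem \ref{thm_univ} is among all weighting schemes.

\section*{Appendix}

Let $\xi_1,\xi_2,\ldots$ be i.i.d.\ with a finite second moment, and let $R$ be a stopping time with $\Ex R<\infty$. Wald's first identity states that $\Ex\sum_{k\le R}\xi_k=\Ex R\,\Ex\xi_1$. For nonnegative $\xi_k$ it needs no moment assumptions. Wald's second identity states that $\Ex(\sum_{k\le R}\xi_k)^2=\Ex R\,\Ex\xi_1^2$ when $\Ex\xi_1=0$.

If $\Ex\xi_1>0$ and $R$ is the first time the partial sums exceed a level $y\ge0$, then $\Ex R<\infty$. Lorden's inequality \cite[Theorem 1]{Lor} states that
\[
\Ex\sum_{k\le R}\xi_k\le y+\frac{\Ex(\xi_1^+)^2}{\Ex\xi_1}.
\]
The $\xi_k$ are allowed to take negative values.

The lower bounds of Section \ref{sec_minimax} use a sequential form of the van Trees inequality \cite{GL}. We include the proof to show that it requires no regularity of the stopping rule.

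\begin{lemA}
Let $\Pb_\eta$, $|\eta|\le\delta$, be laws of observations $V_0,V_1,\ldots$, each of which takes finitely many values. Suppose that the likelihood ratio of $(V_0,\ldots,V_k)$ with respect to $\Pb_0$ is $\prod_{i\le k}(1+\eta D_i)$, where $D_i$ is a function of $V_0,\ldots,V_i$ and $|D_i|\le B<1/\delta$. Let $\theta(\eta)$ be continuously differentiable with $\theta'\ge d>0$. Let $N$ be a possibly randomized stopping time, finite under every $\Pb_\eta$, such that
\[
\Ex_\eta\sum_{i=0}^N\Ex_0(D_i^2\mid V_0,\ldots,V_{i-1})\le I\qquad\text{for all }|\eta|\le\delta .
\]
Then every estimator $\hth$ based on $V_0,\ldots,V_N$ and the randomization satisfies
\[
\sup_{|\eta|\le\delta}\Ex_\eta\big(\hth-\theta(\eta)\big)^2\ge\frac{d^2}{I/(1-B\delta)+10/\delta^2}.
\]
\end{lemA}

\begin{proof}
We may assume that the left hand side is finite. Draw $\eta$ from the density $\lambda(\eta)\propto(\delta^2-\eta^2)^2$ on $[-\delta,\delta]$, whose Fisher information is $10/\delta^2$. Put
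\[
U_k:=\frac{\lambda'(\eta)}{\lambda(\eta)}+\sum_{i=0}^k\frac{D_i}{1+\eta D_i}.
\]
Given $\eta$ and the past, the $i$th summand has mean $\Ex_0(D_i\mid V_0,\ldots,V_{i-1})=0$. Its conditional variance is at most $\Ex_0(D_i^2\mid V_0,\ldots,V_{i-1})/(1-B\delta)$. Optional stopping and Fatou's lemma give
\[
\Ex U_N^2\le\frac{10}{\delta^2}+\frac I{1-B\delta}.
\]
Now fix the randomization and a stopped sequence of observations. Then $U_N$ is the logarithmic derivative in $\eta$ of the joint density of $\eta$ and that sequence, and this density vanishes at $\eta=\pm\delta$. Integrate by parts in $\eta$, sum over the countably many stopped sequences, and average over the randomization. The result is
\[
\Ex\big(\hth-\theta(\eta)\big)U_N=\Ex\,\theta'(\eta)\ge d .
\]
The interchanges are justified because both factors on the left are square integrable. The Cauchy--Schwarz inequality completes the proof.
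\end{proof}

\end{document}
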